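# Sharp coarsest-level accuracy requirements for Galerkin multigrid V-cycle methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large coarsest-level problem in a multigrid hierarchy is usually solved approximately, and one has to decide how accurately. Vacek, Carson, and Soodhalter studied this question for symmetric positive definite problems with Galerkin coarse matrices. Let $\rho<1$ bound the contraction factor of the exact V-cycle in the energy norm. They showed that coarsest-level errors of size $\epsilon$ change the iterates by at most $\epsilon/(1-\rho)$. They also showed that errors of at most $\gamma$ times the current finest-level error preserve convergence if $\gamma<1-\rho$.

We replace both results, under the same assumptions, by the best possible bounds in the same parameters. The quantity $1-\rho$ becomes $\sqrt{1-\rho}$ for symmetric cycles and $\sqrt{(1-\rho)/(1+\rho)}$ in general. We then study the relative residual stopping criterion for linear finite elements on uniformly refined quasi-uniform meshes, with smoothers such as Gauss–Seidel. A tolerance of order $h_0^{1-\alpha}$ gives a uniform asymptotic convergence factor. Here $h_0$ is the coarsest mesh size and $\alpha\le1$ is the order of the discretization error in the energy norm for $L^2$ data. Under full regularity a fixed tolerance therefore suffices. For symmetric cycles in two dimensions with a singularity of exponent $\alpha<1$, the order $h_0^{1-\alpha}$ is optimal over the class of all solvers that meet the criterion.

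## 1. Introduction

A multigrid V-cycle combines smoothing on the fine levels with the solution of a linear system on the coarsest level. Complicated geometries and parallel implementations can make that system too large to factorize. It is then solved approximately, often by a Krylov subspace method whose output depends nonlinearly on the right-hand side. We ask how accurate this solve must be for symmetric positive definite (SPD) problems with Galerkin coarse matrices.

The classical theory mostly assumes an exact solve; see, e.g., [1, 11, 15]. Coarse solvers given by an SPD matrix are analyzed in [8, 13, 14], and rounding errors in [7]. X. Xu [12] treats two-level methods with arbitrary coarse solvers whose relative error in the energy norm is less than one.

The closest work is that of Vacek, Carson, and Soodhalter [9], who allow any number of levels and any solver. Let $\rho$ bound the energy norm of the exact error propagation matrix. Let $s\le1$ bound the norm of the matrix that carries the coarsest-level error to the finest level. Their two main results [9, Theorems 3.1 and 3.2] are as follows.

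- If the coarsest-level error is at most $\gamma$ times the current finest-level error, the convergence factor is at most $\rho+s\gamma$.
- If the coarsest-level error is at most $\epsilon$, the exact and inexact iterates differ by at most $s\epsilon/(1-\rho)$.

We start from their perturbation formula and show that its two terms cannot both be large in the same direction. This replaces $s$ by $\min\{s,\sqrt{1-\rho}\}$ for symmetric cycles, and by $\min\{s,\sqrt{1-\rho^2}\}$ in general. The replacement is valid in the second bound without restriction, and in the first whenever the resulting factor is at most one. Examples show that the new constants are optimal. We also obtain a bound that requires no knowledge of $\rho$ and covers W-cycles and full multigrid, two schemes left open in [9]. The underlying orthogonality of the coarse correction is well known. It is used for inexact two-level methods without post-smoothing in [12, Theorem 3.7], and related bounds for randomized projection methods with noisy data appear in [2].

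The gain is larger for the relative residual criterion with tolerance $\tau$. For symmetric cycles on finite element hierarchies, the analysis in [9, Section 4] guarantees convergence only for $\tau$ of the order of the *finest* mesh size. Converting the criterion into the hypothesis of [12] requires $\tau$ of the order of the coarsest mesh size $h_0$. We follow the coarsest-level residual from one cycle to the next and show that order $h_0^{1-\alpha}$ suffices, under assumptions (A1)–(A3) of Section 4.2. Here $\alpha=1$ under full regularity. Classical estimates in norms other than the energy norm concern two-grid methods and W-cycles with sufficiently many smoothing steps [4]. Our result holds for V-cycles with one smoothing step. For symmetric cycles and two-dimensional singular problems, we prove a matching worst-case bound.

Section 2 fixes the notation and describes the model problem. Section 3 contains the improved convergence theorems. Sections 4 and 5 treat relative residual and absolute stopping criteria. Section 6 proves sharpness, and Section 7 lists open problems. Each theorem is stated after the derivation that proves it.

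## 2. Notation and motivating example

Consider $Ax=b$ with $A$ SPD, and levels $j=0,\dots,J$, where $J\ge1$ and $A_J=A$. The prolongations $P_j\in\mathbb R^{n_j\times n_{j-1}}$ have full column rank, and

$$A_{j-1}=P_j^\top A_jP_j .\tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{A_j}$ for the energy norm, and use the same symbols for the induced matrix norms. An asterisk denotes the adjoint with respect to the energy inner products. The smoothers satisfy

$$\|I-M_jA_j\|_{A_j}\le1,\qquad \|I-N_jA_j\|_{A_j}\le1,\qquad j=1,\dots,J.\tag{2.2}$$

This includes the setting of [9], where each smoother is either a strict contraction or absent. The cycle is called *symmetric* if $N_j=M_j^\top$ for all $j$.

One iteration computes $x^{\rm new}=\mathbf V(b,x^{\rm prev},J)$ as follows.

**Algorithm 2.1.** $\mathbf V(f_j,v,j)$. If $j=0$, return an approximation $v_{0,\rm in}$ of $v_0=A_0^{-1}f_0$. Otherwise:

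1. $v\leftarrow v+M_j(f_j-A_jv)$;
2. $v\leftarrow v+P_j\mathbf V(P_j^\top(f_j-A_jv),0,j-1)$;
3. return $v+N_j(f_j-A_jv)$.

We call $d=v_0-v_{0,\rm in}$ the *coarsest-level error*. Following [9], we speak of the *exV-cycle* method if $d=0$ and of the *inV-cycle* method otherwise. All other operations are exact.

### 2.1. Motivating example

Let $\Omega\subset\mathbb R^m$, $m\in\{2,3\}$, be a bounded Lipschitz polytope. Let $\mu>0$ be piecewise constant on a fixed partition of $\Omega$ into polytopes. For $f\in L^2(\Omega)$, let $u_f\in H_0^1(\Omega)$ solve

$$a(u_f,w):=\int_\Omega\mu\nabla u_f\cdot\nabla w=(f,w)_{L^2}\qquad\text{for all }w\in H^1_0(\Omega),\tag{2.3}$$

and put $\|w\|_a^2=a(w,w)$.

The coarsest simplicial mesh resolves the partition and has size $h_0\le1$. Uniform refinement gives meshes of size $h_j=2^{-j}h_0$. All meshes are assumed shape-regular and quasi-uniform with fixed constants. Let $V_j\subset H_0^1(\Omega)$ be the continuous piecewise linear spaces, $A_j$ the stiffness matrices in the nodal bases, and $P_j$ the inclusions.

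Two such problems on the unit square are tested in [9], with a symmetric cycle and conjugate gradients (CG) on the coarsest level. The stopping criterion is

$$\|f_0-A_0v_{0,\rm in}\|\le\tau\|f_0\|.\tag{2.4}$$

For $\mu\equiv1$ and $1.64\cdot10^6$ unknowns, $\tau=1/16$ already gave the same number of cycles as an exact solve. For a $2\times2$ checkerboard coefficient with contrast $1024$, much smaller tolerances were needed to do so at high target accuracy. This suggests two questions.

1. What are the best bounds that follow from a given accuracy in the energy norm?
2. When can $\tau$ be chosen independently of the mesh sizes?

## 3. Convergence analysis of the inV-cycle method

We first recall the product form of the cycle; see, e.g., [11]. Put $Q_J=I$ and $Q_j=P_J\cdots P_{j+1}$. By (2.1), $Q_j$ is an isometry in the energy norms, with adjoint $Q_j^*=A_j^{-1}Q_j^\top A$. Hence $Q_jQ_j^*$ is an $A$-orthogonal projection. Define

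$$\Pi=Q_0Q_0^*,\qquad R_j=I-Q_jM_jQ_j^\top A,\qquad L_j=I-Q_jN_jQ_j^\top A,$$

and let $R=R_1\cdots R_J$ and $L=L_J\cdots L_1$. The orthogonal splitting

$$R_j=(I-Q_jQ_j^*)+Q_j(I-M_jA_j)Q_j^*$$

and (2.2) give $\|R_j\|_A\le1$. Likewise $\|L_j\|_A\le1$. For a symmetric cycle, $L=R^*$.

At any moment of Algorithm 2.1, let $\tilde x$ be the sum of the prolongated iterates of all unfinished calls. By (2.1), the residual on the current level $j$ equals $Q_j^\top(b-A\tilde x)$. Passing between levels does not change $\tilde x$. A smoothing step multiplies $x-\tilde x$ by $R_j$ or $L_j$. The coarsest-level solve multiplies it by $I-\Pi$ and adds $Q_0d$. For $e=x-x^{\rm prev}$ and $e^{\rm new}=x-x^{\rm new}_{\rm in}$ we obtain

$$v_0=Q_0^*Re,\qquad e^{\rm new}=Ee+Sd,\qquad E=L(I-\Pi)R,\qquad S=LQ_0.\tag{3.1}$$

The second identity is the perturbation formula of [9].

Fix $\rho\in(0,1)$ and $s\in(0,1]$ such that $\|E\|_A\le\rho$ and $\|Sv\|_A\le s\|v\|_{A_0}$ for all $v$. The choice $s=1$ is always possible. We treat two classes of cycles together by setting

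$$\nu=\begin{cases}1&\text{for general cycles},\\ \rho&\text{for symmetric cycles},\end{cases}\qquad\beta=\min\Big\{s,\sqrt{1-\rho^2/\nu}\Big\}.\tag{3.2}$$

The matrix $X=(I-\Pi)R$ satisfies $\|X\|_A^2\le\nu$. For symmetric cycles this follows from $E=X^*X$. For every $y$ we have

$$E^*y=X^*(I-\Pi)L^*y,\qquad \|S^*y\|_{A_0}=\|\Pi L^*y\|_A.$$

The Pythagorean theorem therefore gives

$$\nu^{-1}\|E^*y\|_A^2+\|S^*y\|_{A_0}^2\le\|L^*y\|_A^2\le\|y\|_A^2.\tag{3.3}$$

For $\delta,\epsilon\ge0$, define

$$\Phi(\delta,\epsilon)=\max\{\delta\xi+\epsilon\zeta:\ 0\le\xi\le\rho,\ \ 0\le\zeta\le s,\ \ \xi^2/\nu+\zeta^2\le1\}.$$

This function is positively homogeneous and nondecreasing in both arguments. If $\|y\|_A=1$, the pair $(\|E^*y\|_A,\|S^*y\|_{A_0})$ is feasible by (3.3). Taking the $A$-inner product of $Ew+Sd$ with $y$ and maximizing over $y$ yields

$$\|Ew+Sd\|_A\le\Phi(\|w\|_A,\|d\|_{A_0})\qquad\text{for all }w,d.\tag{3.4}$$

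The constraints and the Cauchy–Schwarz inequality imply

$$\Phi(\delta,\epsilon)\le\min\Big\{\rho\delta+s\epsilon,\ \sqrt{\nu\delta^2+\epsilon^2}\Big\}.\tag{3.5}$$

Thus (3.4) is never weaker than the triangle inequality used in [9].

We next show that

$$\Phi(\delta,\epsilon)=\rho\delta+\beta\epsilon\qquad\text{whenever }\beta\epsilon\le(1-\rho)\delta.\tag{3.6}$$

The pair $(\rho,\beta)$ is feasible, so only the upper bound needs proof. If $\beta=s$, it follows from (3.5). Otherwise $\rho^2/\nu+\beta^2=1$, and by the Cauchy–Schwarz inequality every feasible pair satisfies $\rho\xi/\nu+\beta\zeta\le1$. Subtracting these relations gives $\zeta-\beta\le\rho(\rho-\xi)/(\nu\beta)$. Hence

$$\delta\xi+\epsilon\zeta-(\rho\delta+\beta\epsilon)\le(\rho-\xi)\Big(\frac{\rho\epsilon}{\nu\beta}-\delta\Big).$$

The right-hand side is nonpositive, because $\nu\ge\rho$ gives

$$\frac{\rho\epsilon}{\nu\beta}\le\frac{\rho(1-\rho)}{\nu\beta^2}\,\delta=\frac{\rho-\rho^2}{\nu-\rho^2}\,\delta\le\delta .$$

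This proves (3.6).

### 3.1. Relative coarsest-level accuracy

Suppose that $\|d\|_{A_0}\le\gamma\|e\|_A$. Then (3.1) and (3.4) give $\|e^{\rm new}\|_A\le\Phi(1,\gamma)\|e\|_A$, and (3.6) evaluates the factor. We have proved the following.

**Theorem 3.1.** *Assume (2.1) and (2.2), and let $\rho,s,\nu,\beta$ be as in (3.2). If*

$$\|v_0-v_{0,\rm in}\|_{A_0}\le\gamma\|x-x^{\rm prev}\|_A,$$

*then $\|x-x^{\rm new}_{\rm in}\|_A\le\Phi(1,\gamma)\|x-x^{\rm prev}\|_A$. For $\gamma\le\gamma_*:=(1-\rho)/\beta$, this reads*

$$\|x-x^{\rm new}_{\rm in}\|_A\le(\rho+\beta\gamma)\|x-x^{\rm prev}\|_A .$$

*The inV-cycle method converges if the assumption holds in every cycle with a fixed $\gamma<\gamma_*$. In particular, $\gamma<\sqrt{1-\rho}$ suffices for symmetric cycles, and $\gamma<\sqrt{(1-\rho)/(1+\rho)}$ suffices in general.*

For the checkerboard problem, [9] reports $\|E\|_A\approx0.62$ and a norm of $S$ of at least $0.97$. With these values, the guaranteed range of $\gamma$ grows from about $0.39$ to about $0.62$. For fixed $s$, the ratio of the new range to the old one is unbounded as $\rho\to1$.

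### 3.2. Absolute coarsest-level accuracy

Let both methods start from the same vector. Suppose that the coarsest-level error in cycle $k$ satisfies $\|d^{(k)}\|_{A_0}\le\epsilon_k$. By (3.1), the differences $w^{(k)}=x^{(k)}_{\rm ex}-x^{(k)}_{\rm in}$ satisfy

$$w^{(0)}=0,\qquad w^{(k)}=Ew^{(k-1)}+Sd^{(k)}.$$

Put $\delta_0=0$ and $\delta_k=\Phi(\delta_{k-1},\epsilon_k)$. Induction with (3.4) gives $\|w^{(k)}\|_A\le\delta_k$, and (3.5) gives $\delta_k^2\le\nu\delta_{k-1}^2+\epsilon_k^2$.

Now let $\epsilon_k\le\epsilon$ for all $k$, and put $\delta_*=\beta\epsilon/(1-\rho)$. By (3.6), $\Phi(\delta_*,\epsilon)=\delta_*$. Monotonicity of $\Phi$ then implies $\delta_k\le\delta_*$ for all $k$. These estimates give the second main theorem.

**Theorem 3.2.** *Assume (2.1) and (2.2), and let $\rho,s,\nu,\beta$ be as in (3.2). Let both methods start from the same vector, and let $\|d^{(k)}\|_{A_0}\le\epsilon_k\le\epsilon$ for $k=1,\dots,n$. Then*

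$$\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A\le\delta_n\le\min\Bigg\{\frac{\beta\epsilon}{1-\rho},\ \Big(\sum_{k=1}^n\nu^{\,n-k}\epsilon_k^2\Big)^{1/2}\Bigg\}.$$

*In particular, the difference is at most $\epsilon/\sqrt{1-\rho}$ for symmetric cycles, and at most $\epsilon\sqrt{(1+\rho)/(1-\rho)}$ in general.*

Section 6.1 shows that both theorems are sharp.

## 4. Effects of the tolerance in the relative residual stopping criterion

Let $\kappa_0=\|A_0\|\|A_0^{-1}\|$. The scaled residual norm

$$\|v\|_{\rm res}=\|A_0\|^{-1/2}\|A_0v\|\qquad\text{satisfies}\qquad\kappa_0^{-1/2}\|v\|_{A_0}\le\|v\|_{\rm res}\le\|v\|_{A_0}.\tag{4.1}$$

Criterion (2.4) says that $\|d\|_{\rm res}\le\tau\|v_0\|_{\rm res}$. Thus Theorem 3.1 applies with $\gamma=\tau\sqrt{\kappa_0}$, which is already independent of $J$.

The factor $\sqrt{\kappa_0}$ comes from smooth errors $d$. The next coarse correction removes most of such an error, and we now make use of this.

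### 4.1. An algebraic estimate

Define

$$\omega=\max_{v\ne0}\frac{\|(I-RL)Q_0v\|_A}{\|v\|_{\rm res}},\qquad\Psi(e)=\max\big\{\rho^{-1}\|Ee\|_A,\ \|Q_0^*Re\|_{\rm res}\big\}.\tag{4.2}$$

The number $\omega$ measures how much the smoothing between two consecutive coarsest-level solves changes a coarsest-level vector. The seminorm $\Psi$ satisfies $\Psi(e)\le\|e\|_A$.

Consider one cycle satisfying (2.4), and put $z=(I-RL)Q_0d$. By (3.1) and (4.2),

$$\|Ee\|_A\le\rho\Psi(e),\qquad\|d\|_{\rm res}\le\tau\Psi(e),\qquad\|z\|_A\le\tau\omega\Psi(e).$$

Since $RSd=Q_0d-z$ and $(I-\Pi)Q_0=0$, we have

$$ESd=-L(I-\Pi)z,\qquad Q_0^*RSd=d-Q_0^*z.\tag{4.3}$$

Apply $E$ and $Q_0^*R$ to $e^{\rm new}=Ee+Sd$. Using (4.1) and (4.3), we get

$$\|Ee^{\rm new}\|_A\le(\rho^2+\tau\omega)\Psi(e),\qquad\|Q_0^*Re^{\rm new}\|_{\rm res}\le(\rho+\tau+\tau\omega)\Psi(e).$$

Hence $\Psi(e^{\rm new})\le\big(\rho+\tau(1+\omega/\rho)\big)\Psi(e)$. Moreover,

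$$\|e^{\rm new}\|_A\le\|Ee\|_A+\|d\|_{A_0}\le(\rho+\tau\sqrt{\kappa_0})\Psi(e).$$

We use the first estimate for $n-1$ cycles and the second for the last cycle.

**Theorem 4.1.** *Assume (2.1), (2.2), and $\|E\|_A\le\rho$ with $\rho\in(0,1)$. If (2.4) holds in every cycle, then for $n\ge1$,*

$$\|x-x^{(n)}_{\rm in}\|_A\le(\rho+\tau\sqrt{\kappa_0})\,\big(\rho+\tau(1+\omega/\rho)\big)^{n-1}\,\Psi(x-x^{(0)}).$$

The factor $\sqrt{\kappa_0}$ now occurs only once, and the rate is governed by $\omega$.

### 4.2. Finite element hierarchies

We return to Section 2.1 and identify vectors with finite element functions. Then the $Q_j$ are inclusions and all energy norms equal $\|\cdot\|_a$. The symbols $\lesssim$ and $\asymp$ hide constants that are independent of $h_0$, $j$, $J$, $\tau$, and $n$. In addition to (2.2), we assume the following.

- **(A1)** $\|E\|_A\le\rho$, with $\rho\in(0,1)$ independent of $h_0$ and $J$.
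- **(A2)** $\|M_j\|+\|N_j\|\lesssim\|A_j\|^{-1}$.
- **(A3)** For some $\alpha\in(0,1]$ and all $g\in L^2(\Omega)$, $\ \inf_{v\in V_0}\|u_g-v\|_a\lesssim h_0^\alpha\|g\|_{L^2}$.

For a fixed number of Gauss–Seidel or symmetric Gauss–Seidel sweeps, (A1) is the classical uniform convergence theorem [1, 11, 15]. Appendix A verifies (A2) for these smoothers. Assumption (A3) holds with $\alpha=1$ if $\Omega$ is convex and $\mu$ is constant, since then $\|u_g\|_{H^2}\lesssim\|g\|_{L^2}$ [3, Chapter 3]. All constants may depend on $\mu$.

We use the standard scalings $\|w\|_{L^2}\asymp h_j^{m/2}\|w\|$ on $V_j$, $\|A_j\|\asymp h_j^{m-2}$, and $\kappa_0\asymp h_0^{-2}$. For $v\in V_J$ they give

$$[v]_j:=h_j\sup_{0\ne w\in V_j}\frac{a(v,w)}{\|w\|_{L^2}}\asymp\frac{\|Q_j^\top Av\|}{\|A_j\|^{1/2}}\le\|v\|_a.\tag{4.4}$$

In particular, $[v]_0\asymp\|v\|_{\rm res}$ on $V_0$.

Let $F$ run over the interior faces of the coarsest mesh. Let $\jmath_F(v)$ be the sum of the two outward fluxes $\mu\partial_nv$ on $F$, and put

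$$\sigma(v)^2=h_0\sum_F\|\jmath_F(v)\|_{L^2(F)}^2.$$

This is the jump term of the residual error estimator [10]. Appendix A shows that, for $v\in V_0$ and $g\in L^2(\Omega)$,

$$[v]_j\lesssim2^{-j/2}\sigma(v),\tag{4.5}$$

$$\sigma(v)\lesssim\|u_g-v\|_a+h_0\|g\|_{L^2}.\tag{4.6}$$

By (A2) and (4.4),

$$\|(I-L_j)v\|_a\le\|A_j\|^{1/2}\|N_j\|\|Q_j^\top Av\|\lesssim[v]_j,$$

and the same holds for $R_j$. For nonexpansive matrices $X_i$, repeated use of $v-XYv=(v-Xv)+X(v-Yv)$ gives

$$\|(I-X_1\cdots X_p)v\|_a\le\sum_i\|(I-X_i)v\|_a.$$

Let $X$ be any product of the $L_j$ and $R_j$ in which each factor occurs at most once. Summing (4.5) over the levels gives

$$\|(I-X)v\|_a\lesssim\sigma(v)\qquad\text{for }v\in V_0.\tag{4.7}$$

*Bound on $\omega$.* Given $v\in V_0$, define $g\in V_0$ by $(g,w)_{L^2}=a(v,w)$ for all $w\in V_0$. Then $v$ is the Galerkin approximation of $u_g$, and $h_0\|g\|_{L^2}=[v]_0$. By (4.7), (4.6), and (A3),

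$$\|(I-RL)v\|_a\lesssim\sigma(v)\lesssim h_0^\alpha\|g\|_{L^2}\asymp h_0^{\alpha-1}\|v\|_{\rm res}.$$

Thus $\omega\lesssim h_0^{\alpha-1}$. We fix $C_1\ge1$ such that $1+\omega/\rho\le C_1h_0^{\alpha-1}$.

*Bound on the initial value of $\Psi$.* Let $b$ be the load vector of $f\in L^2(\Omega)$. Then $u_0=\Pi x$ is the Galerkin approximation of $u_f$ in $V_0$. Galerkin orthogonality, (A3), and (4.6) give

$$\|x-u_0\|_a\le\|u_f-u_0\|_a\lesssim h_0^\alpha\|f\|_{L^2},\qquad\sigma(u_0)\lesssim h_0^\alpha\|f\|_{L^2}.$$

Also $[u_0]_0\le h_0\|f\|_{L^2}$. Write $Rx=u_0+y$, where $y=R(x-u_0)-(I-R)u_0$. By (4.7), $\|y\|_a\lesssim h_0^\alpha\|f\|_{L^2}$. Since $Ex=L(I-\Pi)y$ and $Q_0^*Rx=u_0+Q_0^*y$, it follows that

$$\Psi(x)\lesssim h_0^\alpha\|f\|_{L^2}.$$

Finally, $C_1\tau h_0^{\alpha-1}\le1$ implies $\rho+\tau\sqrt{\kappa_0}\lesssim h_0^{-\alpha}$. Inserting these bounds into Theorem 4.1 proves the next result.

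**Theorem 4.2.** *In the setting of Section 2.1, assume (2.2) and (A1)–(A3). There are constants $C_1$ and $C$, independent of $h_0$ and $J$, with the following property. Suppose that every coarsest-level solve satisfies (2.4) and that*

$$q:=\rho+C_1\tau h_0^{\alpha-1}<1.$$

*Then, for every initial vector and every $n\ge1$,*

$$\|x-x^{(n)}_{\rm in}\|_A\le Ch_0^{-\alpha}q^{n-1}\|x-x^{(0)}\|_A.$$

*If $x^{(0)}=0$ and $b$ is the load vector of $f\in L^2(\Omega)$, then*

$$\|x-x^{(n)}_{\rm in}\|_A\le Cq^{n-1}\|f\|_{L^2}.$$

For the Poisson problem on a convex domain, one fixed tolerance therefore works for every coarsest mesh, every number of levels, and every solver. From a zero initial vector, the number of cycles needed for a given accuracy is then bounded independently of the meshes. For a general initial vector, the bound allows $O(\log(1/h_0))$ additional cycles.

For comparison, [9, Section 4] uses $\gamma=\tau\|T\|\|A\|^{1/2}\|A_0^{-1}\|^{1/2}$, where $T$ maps the finest-level residual to $f_0$. For symmetric cycles, $T=S^\top$. Fix $g\ne0$, and let $v\in V_0$ be the Galerkin approximation of $u_g$. By (A3), (4.6), and (4.7), both $v$ and $Sv$ tend to $u_g$ in the energy norm as $h_0\to0$, uniformly in $J$. For small $h_0$ this gives

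$$s\gtrsim1,\qquad \|T\|\gtrsim(h_0/h_J)^{m/2},\qquad \|A_0^{-1}\|\gtrsim h_0^{-m}.$$

Hence $s\gamma\gtrsim\tau/h_J$, so the convergence condition of [9] requires $\tau\lesssim h_J$.

## 5. Absolute coarsest-level stopping criteria

As in [9, Section 5], let $\eta$ be a computable upper bound on $\|d\|_{A_0}$. Suppose that the inexact iterates should stay within $\theta$ of the exact ones. The criterion proposed there is $\eta\le(1-\rho)\theta$. For a symmetric cycle, Theorem 3.2 shows that

$$\eta\le\sqrt{1-\rho}\;\theta$$

is enough.

The residual bound $\eta=\|A_0^{-1}\|^{1/2}\|A_0d\|$ permits a further estimate. In this case $\eta\le\epsilon$ means $\|d\|_{\rm res}\le\kappa_0^{-1/2}\epsilon$, so (4.3) gives $\|ESd\|_A\le\omega\kappa_0^{-1/2}\epsilon$. From $w^{(n)}=\sum_kE^{n-k}Sd^{(k)}$ we obtain

$$\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A\le\Big(1+\frac{\omega}{(1-\rho)\sqrt{\kappa_0}}\Big)\epsilon .$$

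Under (A1)–(A3) the factor is $1+O(h_0^\alpha)$, so there is almost no accumulation when $h_0$ is small.

The dependence on $\rho$ can also be removed altogether. The description of $\tilde x$ in Section 3 applies to any fixed order of visiting the levels. This includes W-cycles and F-cycles. It also includes full multigrid with right-hand sides $Q_j^\top b$ and interpolation by $P_j$.

Let $w$ be the difference between the vectors $\tilde x$ of the exact and inexact runs. Smoothing does not increase $\|w\|_A$. A coarsest-level solve replaces $w$ by $(I-\Pi)w+Q_0d$, and these two terms are orthogonal. It therefore increases $\|w\|_A^2$ by at most $\|d\|_{A_0}^2$. Summation gives the following statement.

**Theorem 5.1.** *Assume (2.1) and (2.2). Run any of the schemes just described with exact and with inexact coarsest-level solves, from the same initial vector. If the $i$th solve has error at most $\epsilon_i$ in the $A_0$-norm, then after $p$ solves,*

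$$\|x_{\rm ex}-x_{\rm in}\|_A\le\Big(\sum_{i=1}^p\epsilon_i^2\Big)^{1/2}.$$

*In particular, the criterion $\eta\le\theta/\sqrt{i(i+1)}$ in the $i$th solve keeps the difference below $\theta$ throughout the computation.*

## 6. Worst-case examples

We test the estimates with explicit constructions.

### 6.1. Accuracy of the estimates under the relative and absolute assumptions

Take $J=1$, $A=I_{2p}$, and $P_1=\binom{0}{I_p}$. Let $X,Y\in\mathbb R^{p\times p}$ satisfy $XX^\top+YY^\top\preceq I$. For $0<t<1$, put

$$N_1=I-t\begin{pmatrix}X&Y\\0&0\end{pmatrix},\qquad\text{so that}\qquad S=t\begin{pmatrix}Y\\0\end{pmatrix}.$$

The choice $M_1=(1-t)I$ gives $E=t^2\operatorname{diag}(X,0)$. The choice $M_1=N_1^\top$ gives a symmetric cycle with $E=t^2\operatorname{diag}(XX^\top,0)$. In both cases the smoothers are nonsingular and strictly contractive, as required in [9].

First let $p=1$ and $Y=\beta$. Take $X=\rho$ in the general case and $X=\sqrt\rho$ in the symmetric case. These choices are admissible by (3.2), and both give

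$$E=\operatorname{diag}(t^2\rho,0),\qquad S=(t\beta,0)^\top.$$

For $e=(c,0)^\top$, the coarsest-level error $d=\gamma c$ gives $e^{\rm new}=(t^2\rho+t\beta\gamma)e$. This can be repeated in every cycle. If instead $d=\epsilon$ in every cycle, then $\|w^{(n)}\|_A\to t\beta\epsilon/(1-t^2\rho)$.

Next consider general cycles and prescribed tolerances $\epsilon_1,\dots,\epsilon_n$. Let $(\xi_k,\zeta_k)$ attain the maximum defining $\Phi(\delta_{k-1},\epsilon_k)$. Take $p=n$ and $Y=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$. Let $X_{k,k-1}=\xi_k$ for $k\ge2$, with all other entries zero. Then $\|X\|\le\rho$, $\|Y\|\le s$, and $XX^\top+YY^\top\preceq I$.

Choose $d^{(k)}$ as $\epsilon_k$ times the $k$th coordinate vector. At $t=1$, induction shows that $w^{(k)}$ is $\delta_k$ times the $k$th coordinate vector. Letting $t\uparrow1$ in these examples proves the following.

**Theorem 6.1.** *Fix $\rho\in(0,1)$ and $s\in(0,1]$. Consider either all cycles or all symmetric cycles that satisfy the assumptions of [9] with these norm bounds.*

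1. *For $\gamma\le\gamma_*$, the factor $\rho+\beta\gamma$ in Theorem 3.1 cannot be decreased, even as an asymptotic rate. For every $\gamma>\gamma_*$, divergence is possible.*
2. *The constant $\beta/(1-\rho)$ in Theorem 3.2 is the smallest one valid for all $n$.*
3. *For the class of all cycles, $\delta_n$ equals the supremum of $\|x^{(n)}_{\rm ex}-x^{(n)}_{\rm in}\|_A$, for every $n$ and every sequence of tolerances.*

### 6.2. Accuracy of the estimate for the relative residual criterion

Let $m=2$, and consider a symmetric cycle satisfying (2.2) and (A2). We add two assumptions.

- **(A4)** $\|v\|_{A_1}^2-\|(I-N_1A_1)v\|_{A_1}^2\gtrsim\|A_1v\|^2/\|A_1\|$ for all $v\in\mathbb R^{n_1}$.
- **(A5)** At some vertex $O$ of the partition there is a nonzero singular function $r^\alpha\Theta(\phi)$ with $0<\alpha<1$, in polar coordinates centered at $O$. This means that the function is continuous, is harmonic in each sector of the partition at $O$, has no flux jumps between sectors, and vanishes on the sides that belong to $\partial\Omega$.

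Gauss–Seidel smoothing satisfies (A4); see Appendix A. For the Laplacian on a nonconvex polygon with largest angle $\vartheta$, both (A3) and (A5) hold with $\alpha=\pi/\vartheta$. For the checkerboard problem, they hold with $\alpha=\frac4\pi\arctan\frac1{32}\approx0.04$. Indeed, in these cases $u_g$ is the sum of a piecewise $H^2$ function and finitely many cut-off singular functions with smallest exponent $\alpha$. The norm of the first part and the coefficients of the others are bounded by a multiple of $\|g\|_{L^2}$; see [3, Chapter 4] and [6]. Interpolation as in Appendix B then gives (A3).

*An auxiliary inner product.* Fix $\lambda\ge1$. No constant below depends on $\lambda$. Since $E$ is self-adjoint and positive semidefinite in the energy inner product,

$$B(v,w)=a(v,w)-\lambda\,a\big((\lambda I+E)^{-1}Sv,Sw\big)$$

is a symmetric bilinear form on $V_0$. We claim that

$$B(v,v)\asymp\sigma(v)^2.\tag{6.1}$$

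To prove this, write

$$B(v,v)=\|v\|_a^2-\|Lv\|_a^2+a\big(E(\lambda I+E)^{-1}Sv,Sv\big).$$

The last term is nonnegative. Since $\lambda\ge1$, it is at most

$$a(ESv,Sv)=\|(I-\Pi)RLv\|_a^2\le\|(I-RL)v\|_a^2\lesssim\sigma(v)^2,$$

where we used (4.7). Appendix A shows that $\sigma(v)\lesssim[v]_1$ when $m=2$. With (A4) and (4.4), this gives

$$\|v\|_a^2-\|Lv\|_a^2\ge\|v\|_a^2-\|L_1v\|_a^2\gtrsim[v]_1^2\gtrsim\sigma(v)^2.$$

For the reverse inequality, put $y_1=v$ and $y_{j+1}=L_jy_j$. By (4.4), (4.5), and (4.7),

$$[y_j]_j\lesssim[v]_j+\|v-y_j\|_a\lesssim\sigma(v).$$

Using (A2) and (4.5), we find

$$\begin{aligned}\|v\|_a^2-\|Lv\|_a^2&\le2a(v,v-Lv)=2\sum_{j=1}^J(Q_j^\top Av)^\top N_j(Q_j^\top Ay_j)\\&\lesssim\sum_{j=1}^J[v]_j[y_j]_j\lesssim\sigma(v)^2.\end{aligned}$$

This proves (6.1).

*A coarsest-level error that is amplified.* Appendix B constructs, for small $h_0$, a function $d\in V_0$ with

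$$[d]_0\lesssim h_0,\qquad\sigma(d)\gtrsim h_0^\alpha.\tag{6.2}$$

For every $K\ge1$ with $Kh_0$ below a fixed constant, it also constructs $z\in V_0$ with

$$\|d-z\|_{L^2}\lesssim(Kh_0)^{1+\alpha},\qquad\sigma(z)\lesssim(K^{\alpha-1}+K^{-1/2})h_0^\alpha.\tag{6.3}$$

The constants in (6.3) do not depend on $K$. By (6.1)–(6.3), we can fix $K$, independently of $h_0$, $J$, and $\lambda$, such that $B(z,z)\le\frac14B(d,d)$. The Cauchy–Schwarz inequality for $B$ then gives

$$B(d,d-z)\ge\tfrac12B(d,d)\gtrsim h_0^{2\alpha}.$$

Put $e=-(\lambda I+E)^{-1}Sd$, so that $Ee+Sd=-\lambda e$. The exact coarsest-level solution for the error $e$ is $v_0=Q_0^*Re=S^*e$. Hence $B(d,w)=a(d+\lambda v_0,w)$ for all $w\in V_0$, and

$$h_0^{2\alpha}\lesssim a(d+\lambda v_0,d-z)\le h_0^{-1}[d+\lambda v_0]_0\|d-z\|_{L^2}\lesssim h_0^\alpha[d+\lambda v_0]_0 .$$

Since $[d]_0\lesssim h_0$ and $\alpha<1$, this implies $\lambda[v_0]_0\gtrsim h_0^\alpha$ for small $h_0$. In particular $e\ne0$, and there is a constant $C_2$ such that

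$$\|A_0d\|\le C_2\lambda h_0^{1-\alpha}\|A_0v_0\|.$$

*The solver.* We use a rank-one perturbation, as is customary for stability radii [5]. Put

$$\Delta=\frac{(A_0d)(A_0v_0)^\top}{\|A_0v_0\|^2},$$

and let the solver return $A_0^{-1}(I-\Delta)f_0$. For every $f_0$, its relative residual is at most $\|\Delta\|\le C_2\lambda h_0^{1-\alpha}$. For $f_0=A_0v_0$, its error is $d$. The resulting cycle is linear and maps $e$ to $-\lambda e$. This establishes the last theorem.

**Theorem 6.2.** *In the setting of Section 2.1 with $m=2$, let the cycle be symmetric, and assume (2.2), (A2), (A4), and (A5). There are constants $h_*,C_2>0$ with the following property. For all $h_0\le h_*$, $J\ge1$, $\lambda\ge1$, and*

$$\tau\ge C_2\lambda h_0^{1-\alpha},$$

*there are a linear coarsest-level solver that always satisfies (2.4) and an initial vector $x^{(0)}\ne x$ such that*

$$x-x^{(n)}_{\rm in}=(-\lambda)^n(x-x^{(0)})\qquad\text{for all }n.$$

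Let $\tau_*$ be the supremum of the tolerances for which (2.4) guarantees convergence for every solver and every initial vector. If (A1) and (A3) also hold, with the same $\alpha$ as in (A5), Theorems 4.2 and 6.2 give

$$\tau_*\asymp h_0^{1-\alpha}\qquad\text{for }h_0\le h_*,\text{ uniformly in }J.$$

In particular, consider the Poisson problem on a polygon with a symmetric Gauss–Seidel V-cycle. Then $\tau_*$ stays bounded away from zero as $h_0\to0$ if and only if the polygon is convex.

## 7. Conclusions and open problems

We have found the optimal constants in the two convergence theorems of [9], in terms of the norm bounds used there. They allow looser absolute stopping criteria, and a related criterion needs no estimate of the convergence factor. For the finite element hierarchies considered here, a relative residual tolerance of order $h_0^{1-\alpha}$ suffices for any number of levels. This order is sharp for symmetric cycles in the two-dimensional singular case.

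Theorem 6.2 describes what the residual criterion guarantees on its own, and it does not predict divergence with CG. When CG starts from zero, $\|d\|_{A_0}\le\|v_0\|_{A_0}$, so the finest-level energy error cannot grow. Theorem 4.2 applies to CG, but the sharp rate for CG with a fixed tolerance and $\alpha<1$ remains open. We have also not tracked how the constants depend on the coefficient contrast, and we have not treated the use of the inV-cycle as a preconditioner.

## Appendix A. Derivation of the smoothing and flux jump inequalities

**Gauss–Seidel smoothing.** Write $A_j=D+U+U^\top$, with $D$ diagonal and $U$ strictly triangular. The diagonal entries are comparable to $\|A_j\|$, and sparsity gives $\|D+U\|\lesssim\|A_j\|$. The symmetric part of $D+U$ is $(D+A_j)/2\succeq D/2$. Hence $N=(D+U)^{-1}$ satisfies $\|N\|\lesssim\|A_j\|^{-1}$. Two successive smoothers $N'$ and $N''$ combine to $N'+N''-N''A_jN'$, so (A2) holds for any fixed number of sweeps.

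With $y=NA_jv$, we have

$$\|v\|_{A_j}^2-\|v-y\|_{A_j}^2=y^\top Dy\gtrsim\|A_j\|\|y\|^2\gtrsim\|A_jv\|^2/\|A_j\|.$$

This proves (2.2) and (A4) for one sweep. Further sweeps cannot increase the energy norm.

**Inequality (4.5).** For $v\in V_0$ and $w\in H_0^1(\Omega)$, elementwise integration by parts gives

$$a(v,w)=\sum_F\int_F\jmath_F(v)\,w.\tag{A.1}$$

For $w\in V_j$, the discrete trace inequality gives $\sum_F\|w\|_{L^2(F)}^2\lesssim h_j^{-1}\|w\|_{L^2}^2$. Thus $a(v,w)\lesssim(h_0h_j)^{-1/2}\sigma(v)\|w\|_{L^2}$, which is (4.5).

**Inequality (4.6).** We use the bubble function argument of [10]. For $m=2$, let $\psi_F\in V_1$ be the nodal basis function at the midpoint of $F$. For $m=3$, let $\psi_F$ be the usual face bubble. In both cases $\psi_F$ is supported in the two elements adjacent to $F$ and vanishes on all other coarsest-level faces. It satisfies

$$0\le\psi_F\le1,\qquad|\nabla\psi_F|\lesssim h_0^{-1},\qquad\int_F\psi_F\asymp|F|.$$

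Put $w=h_0\sum_F\jmath_F(v)\psi_F$. By (A.1) and scaling,

$$a(v,w)\asymp\sigma(v)^2,\qquad\|w\|_a+h_0^{-1}\|w\|_{L^2}\lesssim\sigma(v).$$

Now (4.6) follows from $a(v,w)=a(v-u_g,w)+(g,w)_{L^2}$. For $m=2$ we have $w\in V_1$, so the same relations also give $\sigma(v)\lesssim[v]_1$.

**A converse of (4.6).** Let $v\in V_0$ be the Galerkin approximation of $u_g$, and put $w=u_g-v$. A standard quasi-interpolant $w_0\in V_0$ [10] satisfies

$$h_0^{-2}\|w-w_0\|_{L^2}^2+h_0^{-1}\sum_F\|w-w_0\|_{L^2(F)}^2\lesssim\|w\|_a^2.$$

Galerkin orthogonality gives $\|w\|_a^2=(g,w-w_0)_{L^2}-a(v,w-w_0)$. With (A.1), we conclude that

$$\|u_g-v\|_a\lesssim\sigma(v)+h_0\|g\|_{L^2}.\tag{A.2}$$

## Appendix B. Derivation of inequalities (6.2) and (6.3)

Write $|\cdot|_1$ for the $H^1$ seminorm and $|\cdot|_2$ for the $H^2$ seminorm taken piecewise over the partition. Choose $r_0>0$ such that the disc of radius $r_0$ about $O$ meets $\Omega$ only in the sectors of (A5). Let $\chi$ be smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Put

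$$u=\chi(r/r_0)\,r^\alpha\Theta(\phi).$$

A radial cutoff creates no flux jumps, so $u=u_g$ for a fixed $g\in L^2(\Omega)$.

For $0<t\le r_0/2$, the function $u^t=(1-\chi(r/t))u$ is continuous and piecewise smooth, and it has no flux jumps. Integration in polar coordinates, using $\alpha<1$, gives

$$\|u-u^t\|_{L^2}\lesssim t^{1+\alpha},\qquad|u-u^t|_1\lesssim t^\alpha,\qquad|u^t|_2\lesssim t^{\alpha-1}.\tag{B.1}$$

**Proof of (6.2).** Let $d\in V_0$ be the Galerkin approximation of $u$. Then $[d]_0\le h_0\|g\|_{L^2}\lesssim h_0$. Comparing $d$ with the nodal interpolant of $u^t$ for $t=h_0$ gives $\|u-d\|_a\lesssim h_0^\alpha$.

For a lower bound, choose a sector in which $\Theta\not\equiv0$. There $\Theta=c\cos(\alpha\phi-\phi_0)$ with $c\ne0$, so $|\nabla u|=|c|\alpha r^{\alpha-1}$ near $O$. A triangle at $O$ in this sector contains a circular sector of radius $c_1h_0$ whose opening angle is bounded below. The gradient of $d$ is constant on that triangle. Therefore

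$$\|u-d\|_a^2\gtrsim\min_{c_2\in\mathbb R}\int_0^{c_1h_0}(r^{\alpha-1}-c_2)^2\,r\,dr\asymp h_0^{2\alpha}.$$

The last step follows by scaling, since $r^{\alpha-1}$ is not constant. Now (A.2) and $\alpha<1$ give $\sigma(d)\gtrsim h_0^\alpha$ for small $h_0$.

**Proof of (6.3).** Let $t=Kh_0\le r_0/2$ and $w=d-u\in H_0^1(\Omega)$, so that $|w|_1\lesssim h_0^\alpha$. Put

$$\tilde w=w\cdot\min\big\{1,\max\{0,\operatorname{dist}(\cdot,\partial\Omega)/t-2\}\big\}.$$

Hardy's inequality $\|w/\operatorname{dist}(\cdot,\partial\Omega)\|_{L^2}\lesssim|w|_1$ [3, Section 1.4.4] gives $\|w-\tilde w\|_{L^2}\lesssim t|w|_1$ and $|\tilde w|_1\lesssim|w|_1$. Mollifying $\tilde w$ with radius $t$ produces $w^t\in C_c^\infty(\Omega)$ with

$$\|w-w^t\|_{L^2}\lesssim th_0^\alpha,\qquad|w^t|_1\lesssim h_0^\alpha,\qquad|w^t|_2\lesssim t^{-1}h_0^\alpha.\tag{B.2}$$

Let $y=u^t+w^t$, and let $z\in V_0$ be its nodal interpolant. Since $h_0\le t$, (B.1) and (B.2) give $\|d-y\|_{L^2}\lesssim t^{1+\alpha}$ and $|y|_2\lesssim t^{\alpha-1}$. Also

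$$\|y-z\|_{L^2}\lesssim h_0^2|y|_2\lesssim t^{1+\alpha}.$$

This proves the first inequality in (6.3).

The seminorm $\sigma$ is defined for all elementwise $H^2$ functions. The scaled trace inequality and the interpolation estimate give

$$\sigma(y-z)\lesssim|y-z|_1+h_0|y|_2\lesssim h_0t^{\alpha-1}=K^{\alpha-1}h_0^\alpha.$$

We have $\sigma(u^t)=0$. The flux of $w^t$ jumps only on the fixed finite union $\Gamma$ of segments across which $\mu$ jumps. The multiplicative trace inequality on a line therefore yields

$$\sigma(y)^2\lesssim h_0\|\nabla w^t\|_{L^2(\Gamma)}^2\lesssim h_0|w^t|_1|w^t|_2\lesssim K^{-1}h_0^{2\alpha}.$$

The second inequality in (6.3) follows from $\sigma(z)\le\sigma(y-z)+\sigma(y)$.
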